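# A Three-to-One Law for the Biases of Monte Carlo Estimates of American Option Prices using a Smooth Parametric Exercise Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimizing a parametric exercise rule over $B$ simulated paths gives an estimate that is biased high. Applying the fitted rule to new paths gives one that is biased low. This paper determines both biases, measured from the best value attainable in the parametric family. It treats calls and puts on an index of log-normal assets, and smooth families of in-the-money boundaries for the common level of prices, with a nondegenerate best member. With $K$ parameters both biases are of exact order $(K/B)^{2/3}$, and the high bias is asymptotically three times the low bias. Weights of $1/4$ and $3/4$ therefore cancel the leading term. The result holds for any closed set of exercise dates, including continuous exercise. If the assumptions hold uniformly, $K$ may be as large as $B^{1-\epsilon}$. For fixed $K$ the fitted parameters converge at rate $B^{-1/3}$, and not at the conjectured rate $B^{-1/2}$.

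JEL classification: C15, C63, G13.

Keywords: Monte Carlo simulation, American options, bias correction, cube-root asymptotics.

## 1 Introduction

Simulation is the standard tool for pricing options on many assets. When early exercise is allowed, the exercise rule has to be learned from the simulated paths, and this biases the estimated price. A common response, going back to Broadie and Glasserman (1997), is to report two estimates whose biases have opposite signs. The user obtains a range, but no indication of where in the range the value lies.

This paper answers that question for the parametric method of Bossaerts (1989), Andersen (1999) and García (2001). The method maximizes the average payoff of $B$ paths over a family of rules with $K$ parameters. García showed that the maximum $\hat V_B$ is biased high, that the payoff $\hat v_B$ of the fitted rule on new paths is biased low, and that both are consistent. He left three matters open. His experiments showed the low bias to be the smaller of the two. He conjectured that the fitted parameters are asymptotically normal at rate $B^{-1/2}$. And he asked how the initial state of the simulation should be chosen.

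The results below concern calls and puts on an index of log-normal assets. The family of boundaries must depend smoothly on the parameters, exercise only in the money, exclude immediate exercise, and be fixed at maturity. Its best member, with value $V^*$, must be nondegenerate. Under these conditions there is a number $\beta$, of exact order $(K/B)^{2/3}$, such that

$$\mathbb E\hat V_B=V^*+3\beta+o(\beta),\qquad \mathbb E\hat v_B=V^*-\beta+o(\beta)$$

(Theorem 2). Thus $V^*$ lies a quarter of the way from the low estimate to the high one. The family need not contain the optimal rule. If it does, $V^*$ is the option price. Given the constants in the assumptions, the error bound does not depend on the exercise dates or the number of assets, and it allows $K\le B^{1-\epsilon}$. When $K\gg B^{1/4}$ the biases dominate the sampling error, and the law holds in a single run. For fixed $K$, Theorem 3 gives the limit law of the parameters and disproves the conjectured rate. Corollary 1 gives the resulting criterion for the initial state.

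Belomestny (2011) obtained the closest earlier result on this algorithm. For a fixed finite set of dates, and under a margin condition, he bounds the loss of the fitted rule. For parametric families in the usual case his bound is $B^{-2/3+\epsilon}$. It gives neither a leading term nor the high bias. Fries (2005) and Woo, Liu, and Choi (2018) study the look-ahead bias of regression methods.

Cube-root limits for discontinuous criteria are due to Chernoff (1964) and Kim and Pollard (1990). For one-dimensional Brownian motion minus a parabola, the factor three is a known identity (Groeneboom (2011), Janson (2013)). In binary classification, Huang (2026) studies over-optimism of order $B^{-2/3}$, and Mukherjee, Banerjee, and Ritov (2021) obtain rates in growing dimension.

An American option cannot be treated as a fixed number of classification problems. Decisions at nearby dates are strongly dependent, and bounds obtained date by date deteriorate as dates are added. The main technical step, Theorem 1, consists of two expansions that do not see the number of dates. The value of a rule has a second-order expansion in its parameters, even if the boundary is only Hölder continuous in time. The mean square difference between the payoffs of two rules is of first order in their distance, and comes from paths that graze the boundary.

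Section 2 states the assumptions and results. Section 3 applies them to particular options. The proofs are in the Appendix.

## 2 The biases of the parametric Monte Carlo method

### 2.1 An illustrative example

The following informal argument explains the factor three. A call is exercised when the stock first reaches a barrier. Move the barrier by $k$ from its best level. The expected payoff falls by about $qk^2$. On most paths the payoff barely changes. But a fraction of order $|k|$ of the paths touch one barrier and turn back before reaching the other, and their payoffs change by an amount of order one. The average payoff therefore changes by about

$$\sqrt{v/B}\;G(k)-qk^2,$$

where $G$ is a two-sided Brownian motion and $v>0$.

By scaling, the expected maximum $m(q)$ of this expression is proportional to $q^{-1/3}B^{-2/3}$. This is the high bias. The low bias is the mean of $qk^2$ at the maximizer. By the envelope theorem it equals $-qm'(q)=m(q)/3$. If the noise were linear in $k$, as it is for smooth criteria, $m(q)$ would be proportional to $1/q$ and the two biases would be equal.

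### 2.2 The American option pricing problem

Fix a maturity $T$, an interest rate $r\ge0$ and a volatility $\sigma>0$, and normalize the strike to one. Under the pricing measure, $U$ is a standard Brownian motion and $W$ is an independent process of any dimension. The option is written on an index $I_t$ with

$$e^{-rt}I_t=N_tD_t,\qquad N_t=\exp(\pm\sigma U_t-\sigma^2t/2),$$

where $D$ is adapted to $W$. The discounted payoff is

$$Z_t=e^{-rt}\big(\pm(I_t-1)\big)^+=z_t(U_t).$$

The upper sign gives a call and the lower sign a put. In both cases $z_t$ is nondecreasing. Let $\underline b_t$ be the value of $U_t$ at which $I_t=1$.

Write $\|x\|_a=\sup_t|x_t|+\sup_{s\ne t}|x_s-x_t|/|s-t|^a$. A collection of random variables has *bounded moments* if, for each $p$, their $p$-th absolute moments have a common finite bound.

**Assumption 1** *$D$ is a positive continuous semimartingale in the filtration of $W$. For each $a<1/2$, the variables $\|D\|_a$, $\|\log D\|_a$ and the total variation of the finite-variation part of $D$ have bounded moments.*

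**Example 1 (Log-normal assets)** *Let the log-prices $\log S_t\in\mathbb R^n$ be a Brownian motion with drift and nonsingular covariance $\Sigma$. Put $\sigma^{-2}=\mathbf 1^\top\Sigma^{-1}\mathbf 1$, and let $\pm\sigma U$ be the martingale part of $\sigma^2\mathbf 1^\top\Sigma^{-1}\log S$. Then $W=\log S\mp\sigma U\mathbf 1$ is uncorrelated with $U$, hence independent of it. Let $I_t=I(S_t)$ be a weighted average, the geometric average, the maximum or the minimum of the prices. Then $D_t=e^{(\sigma^2/2-r)t}I(e^{W_t})$, and Assumption 1 follows from the Itô–Tanaka formula. Moving $U$ multiplies all prices by the same factor.* □

Early exercise is allowed on a closed set $\mathcal T\subset[0,T]$, which may be finite or the whole interval. A parameter $\theta\in\Theta\subset\mathbb R^K$ specifies a boundary $b_t(\theta)$, adapted to $W$. Define

$$\tau(\theta)=\inf\{t\in\mathcal T:U_t\ge b_t(\theta)\}\wedge T,\qquad V(\theta)=\mathbb EZ_{\tau(\theta)}.$$

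In Example 1, such a rule compares the level of prices with a threshold that depends on time and relative prices. Reppen, Soner, and Tissot-Daguette (2022) describe exercise regions in the same way. Fix a constant $A\ge2$.

**Assumption 2** *The set $\Theta$ is compact and convex, with diameter at most $A$.*

*(i) The map $\theta\mapsto b(\theta)$ is three times continuously differentiable in the norm $\|\cdot\|_{1/3}$. The variables $\|\partial_e^jb(\theta)\|_{1/3}$, for $0\le j\le3$, $\theta\in\Theta$ and unit vectors $e$, have bounded moments. So does $K^{-1}\sup_{\theta,t}|\nabla b_t(\theta)|$.*

*(ii) For all $\theta$ and $t$, $b_t(\theta)\ge\underline b_t$ and $b_0(\theta)\ge1/A$. The terminal value $b_T(\theta)$ does not depend on $\theta$.*

If the early exercise dates stay away from $0$ and $T$, the conditions on $b_0$ and $b_T$ can be met by changing $b$ outside $\mathcal T$.

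Let $\theta_0$ be a point such that $\Theta$ contains the ball of radius $1/A$ around it. Put $\phi_t=\nabla b_t(\theta_0)$.

**Assumption 3** *(i) $V(\theta_0)-V(\theta)\ge|\theta-\theta_0|^2/A$ for all $\theta\in\Theta$.*

*(ii) For each unit vector $e$ there is a date $t\in\mathcal T\cap[1/A,T-1/A]$ at which, with probability at least $1/A$, both $|e\cdot\phi_t|$ and $z_t(b_t(\theta_0))$ are at least $1/A$.*

For a single problem, part (i) says that $V$ has a unique maximum $V^*=V(\theta_0)$ and that the quadratic form in Theorem 1 is nonsingular. García's conjecture presupposes both. Part (ii) says that every parameter direction moves the boundary at some place where exercise pays.

Below, $c$ and $C$ are positive constants that depend only on $T,r,\sigma,A$ and the moment bounds. They do not otherwise depend on $\mathcal T$, $K$, $B$ or the dimension of $W$.

### 2.3 The size of the biases

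Put $f_k=Z_{\tau(\theta_0+k)}-Z_{\tau(\theta_0)}$ and $\gamma_0=1/800$. No attempt is made to optimize the exponents in the error terms.

**Theorem 1** *Under Assumptions 1 and 2 there are a vector $V_\theta$, a quadratic form $Q$ with $|Q(k)|\le C|k|^2$, and a seminorm $\psi$ with $\psi(k)\le C|k|$, such that for $|k|,|k'|\le\rho\le1/A$,*

$$|V(\theta_0+k)-V(\theta_0)-V_\theta\cdot k+Q(k)|\le C\rho^{2+\gamma_0},\tag{1}$$

$$|\mathbb E(f_k-f_{k'})^2-\psi(k-k')|\le C\rho^{1+\gamma_0}.\tag{2}$$

*There is a continuous centered Gaussian process $G$ on $\mathbb R^K$ with $G(0)=0$ and $\mathbb E(G(k)-G(k'))^2=\psi(k-k')$. If Assumption 3 also holds, then $V_\theta=0$, $Q(k)\ge c|k|^2$ and $\psi(k)\ge c|k|$.*

The Appendix constructs $\psi$ from an integral over paths that touch the boundary without crossing it, given in (9). Each path is weighted by the displacement of the boundary at the point of contact, and by the squared change in payoff from missing that contact.

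Let $V_B(\theta)$ be the average of $Z_{\tau(\theta)}$ over $B$ independent paths. Let $V_B'(\theta)$ be the average over $B$ further paths. Define

$$\hat V_B=\sup_{\theta\in\Theta}V_B(\theta),\qquad\hat v_B=V_B'(\hat\theta_B).$$

Here $\hat\theta_B$ is any measurable function of the first sample with $V_B(\hat\theta_B)\ge\hat V_B-1/B$. Put

$$\delta=(K/B)^{1/3},\qquad\beta=\tfrac13B^{-2/3}\,\mathbb E\sup_{k\in\mathbb R^K}\{G(k)-Q(k)\}.$$

**Theorem 2** *Let Assumptions 1–3 hold and let $K\le B^{1-1/A}$. Then $c\delta^2\le\beta\le C\delta^2$. For a universal $\gamma>0$,*

$$|\mathbb E\hat V_B-V^*-3\beta|+|\mathbb E\hat v_B-V^*+\beta|\le C\delta^{2+\gamma},\tag{3}$$

$$\mathbb E|\hat V_B-V_B(\theta_0)-3\beta|+\mathbb E|\hat v_B-V_B'(\theta_0)+\beta|\le C\delta^\gamma(\delta^2+B^{-1/2}).\tag{4}$$

The terms $V_B(\theta_0)$ and $V'_B(\theta_0)$ are ordinary unbiased averages, with errors of order at most $B^{-1/2}$. Consider a sequence of problems that satisfy the hypotheses with the same constants, and suppose $K/B^{1/4}\to\infty$. Then $B^{-1/2}=o(\beta)$, and (4) gives

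$$\frac{\hat V_B-V^*}{V^*-\hat v_B}\to3\quad\text{in probability.}$$

For $K\ll B^{1/4}$ the biases are smaller than the sampling error of one run. They are then what remains after averaging many runs.

**Theorem 3** *Fix a problem satisfying Assumptions 1–3. The process $G-Q$ has an almost surely unique maximizer $\chi$, and $\mathbb E|\chi|^2>0$. As $B\to\infty$, $B^{1/3}(\hat\theta_B-\theta_0)$ converges to $\chi$ in law, with convergence of second moments. In particular, $\sqrt B(\hat\theta_B-\theta_0)$ is not tight.*

Now let the optimization paths start from a different state than the valuation paths. Mark the quantities of the optimization stage with a bar.

**Corollary 1** *Suppose a fixed family of exercise regions satisfies Assumptions 1–3 from both initial states, with the same $\theta_0$. Then*

$$V^*-\mathbb E\hat v_B=B^{-2/3}\big(\mathbb EQ(\bar\chi)+o(1)\big).$$

*If $K=1$, write $Q(k)=qk^2$, $\bar Q(k)=\bar qk^2$ and $\bar\psi(k)=\bar v|k|$. Then $\mathbb EQ(\bar\chi)=\kappa\,q\,(\bar v/\bar q^2)^{2/3}$, where $\kappa\approx0.2636$ is the variance of Chernoff's distribution.*

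The two maximizers agree if the family contains the optimal exercise region. Among such initial states, the leading bias is smallest for the one that minimizes $\mathbb EQ(\bar\chi)$. With one parameter this is the state that maximizes $\bar q^2/\bar v$, whichever state is being priced.

### 2.4 Numerical algorithm

Theorem 2 changes only the last step of García's algorithm.

1. Simulate $B$ paths and maximize $V_B$, obtaining $\hat V_B$ and $\hat\theta_B$.
2. Evaluate $\hat\theta_B$ on $B$ new paths, obtaining $\hat v_B$.
3. Report $\tilde V_B=\tfrac14\hat V_B+\tfrac34\hat v_B$.

Under the hypotheses of Theorem 2,

$$|\mathbb E\tilde V_B-V^*|\le C\delta^{2+\gamma},\qquad\mathbb E|\tilde V_B-V^*|\le C(B^{-1/2}+\delta^{2+\gamma}).$$

Neither $Q$ nor $\psi$ has to be estimated. The midpoint of the two estimates, which is the point estimate in García's Table 2, has leading bias $+\beta$. It is as biased as $\hat v_B$, in the other direction.

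## 3 Applications

### 3.1 Standard American options

Consider a call on one stock, exercised when $S_t\ge s(t;\theta)$. Let $s$ be a continuous piecewise cubic function of $t$ that is affine in $\theta$, as in García's section 3.1. Suppose $s\ge1$, $s(T;\theta)=1$ and $s(0;\theta)>S_0$ on a compact convex set $\Theta$. Then $b_t(\theta)=\underline b_t+\sigma^{-1}\log s(t;\theta)$, and Assumptions 1 and 2 hold with the same constants for every $\mathcal T$. Theorems 2 and 3 apply whenever the best spline satisfies Assumption 3. It need not be the optimal boundary.

### 3.2 Maximum and basket options

In Example 1, let $I$ be the maximum or an average with positive weights. Exercise the call when

$$I(S_t)\ge1+\sqrt{T-t}\;s(t,R_t;\theta).$$

Here $R_t$ is the vector of ratios $S_t^i/I(S_t)$, sorted if desired, and $s$ is smooth and positive. The ratios are bounded Lipschitz functions of $W_t$. Assumption 2 therefore holds on any compact convex $\Theta$ for which the initial state is outside the exercise region. Again only Assumption 3 remains to be checked.

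### 3.3 Many state variables

This example verifies all the assumptions, with continuous exercise and constants independent of $K$. Take a put on a stock without dividends, with $r>0$ and $\mathcal T=[0,T]$. Let $\Pi(t,S)$ be its price and $S^*(t)$ its optimal boundary, and assume $S_0>S^*(0)$. Let $W$ be an independent standard Brownian motion in $\mathbb R^K$. The user does not know that $W$ is irrelevant, and exercises when

$$\log S_t\le\big(1+\tfrac12\sin(\theta\cdot W_t)\big)\log S^*(t).$$

The best parameter is $\theta_0=0$, and $\phi_t=-W_t\log S^*(t)/(2\sigma)$.

The boundary $S^*$ is increasing and convex (Ekström (2004)). Near maturity, $1-S^*(T-s)=O(\sqrt{s\log(1/s)})$ (Barles et al. (1995)). Hence $\|\log S^*\|_{1/3}<\infty$. Since $e\cdot W$ is a standard Brownian motion for each unit vector $e$, Assumptions 1, 2 and 3(ii) hold on the unit ball, uniformly in $K$.

For Assumption 3(i), put $y=\Pi-(1-S)$. The pricing equation, $\partial_t\Pi\le0$ and smooth fit (Peskir and Shiryaev (2006), section 25) give

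$$\tfrac12\sigma^2S^2y_{SS}+rSy_S\ge r\quad\text{for }S>S^*(t),\qquad y=y_S=0\quad\text{at }S^*(t).$$

Thus $y\ge c(S-S^*(t))^2$ for $S^*(t)\le S\le1$. The discounted price is a supermartingale, so with $\tau=\tau(\theta)$,

$$V^*-V(\theta)\ge c\,\mathbb E\big[\big((b_\tau(0)-b_\tau(\theta))^+\big)^2\big].$$

Take $\theta=\pm xe$ and let $x\downarrow0$. By (6) in the Appendix, $\tau\to\tau(0)$ in probability. Fatou's lemma and (1) give

$$Q(e)\ge c\,\mathbb E(e\cdot\phi_{\tau(0)})^2=c'\,\mathbb E\big[\tau(0)\log^2S^*(\tau(0))\big]>0.$$

The bound does not depend on $K$. By (1), Assumption 3(i) holds when $\Theta$ is a ball of sufficiently small fixed radius.

## 4 Conclusion

For smooth nondegenerate families of exercise rules, the two biases of the parametric method are governed by one number. Three quarters of the expected gap between the estimates is overfitting, and one quarter is loss from a suboptimal rule. To leading order this split is the same for Bermudan and continuous exercise.

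The correction does not remove the approximation bias of an incomplete family. The error bounds do not certify accuracy at a given practical sample size. The assumptions exclude families that are not smooth in $\theta$, such as García's two-threshold rule for maximum options. They also fail to hold uniformly when the boundaries become rougher in time as $K$ grows, as with one free threshold at each of more and more dates. The ratio of the biases in those cases is left open.

## Appendix

Throughout, $\varepsilon=10^{-4}$ and $a=1/2-\varepsilon/4$. By Assumption 1, $\|Z\|_a$ has bounded moments. The inequalities of Bernstein, Efron–Stein, Dudley and Sudakov, and Gaussian concentration, are used in their standard forms (Boucheron, Lugosi, and Massart (2013)).

For $v\in\mathbb R^m$ and $\lambda>0$, put

$$\Lambda(v)=\lambda^{-1}\log\sum_je^{\lambda v_j},\qquad\pi_j(v)=e^{\lambda v_j}\Big/\sum_le^{\lambda v_l}.$$

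Then $0\le\Lambda(v)-\max_jv_j\le\lambda^{-1}\log m$. For $0<u\le1\wedge T$, let $\varphi$ be the density of $U_u$. It satisfies $(\varphi(x)+|\varphi'(x)|)e^{2\sigma|x|}\le C/u$.

**Lemma 1** *Let $\mathcal S\subset[0,T]$ be closed and nonempty. For deterministic continuous $b$, put $M(b)=\max_{s\in\mathcal S}(U_s-b_s)$. For deterministic $h$, the nonnegative variable $M(b+h)+M(b-h)-2M(b)$ has mean at most $C\|h\|_{3/10}^2$. The constant depends only on $T$.*

*Proof.* By approximation it suffices to take $\mathcal S$ finite and to bound the second derivative of $b\mapsto\mathbb E\Lambda(U-b)$, uniformly in $b$ and $\lambda$. In the direction $h$ this derivative is

$$\sum_{s,t}w_{st}(h_s-h_t)^2,\qquad w_{st}=\tfrac\lambda2\,\mathbb E[\pi_s\pi_t],$$

with $\pi$ evaluated at $U-b$.

Fix $0<\eta\le T$. Let $O,O'$ be independent stationary Ornstein–Uhlenbeck processes with covariance $\frac\eta2e^{-|s-t|/\eta}$. Over a time interval of length $v$, the increment of $O$ has variance $\eta(1-e^{-v/\eta})$. The increment of $\eta^{-1}\int O'$ has variance $v-\eta(1-e^{-v/\eta})$. Their sum thus has the increments of Brownian motion. Since $\pi$ depends only on increments, we may replace $U$ by this sum.

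Gaussian integration by parts in $O$ gives

$$\sum_{s,t}w_{st}\,\mathbb E(O_s-O_t)^2=\mathbb E\sum_t\pi_tO_t\le\mathbb E\sup_{[0,T]}O\le C\sqrt{\eta\log(2T/\eta)}.$$

Therefore $\sum_{|s-t|\ge\eta}w_{st}\le C\sqrt{\log(2T/\eta)/\eta}$. Summing over $\eta=2^{-j}T$,

$$\sum_{s,t}w_{st}|s-t|^{3/5}\le C\sum_{j\ge1}2^{-3j/5}\,2^{j/2}\sqrt j\le C.\qquad\square$$

**Lemma 2** *Let $\mathcal S\subset[u,T)$ be finite, and let $F:\mathbb R\to[0,1]$ be $\sigma$-Lipschitz. For deterministic $b$, put*

$$J(b)=\mathbb E\big[F(U_T)\,1\{U_s<b_s\text{ for all }s\in\mathcal S\}\big].$$

*The first two derivatives of $J$ are bounded by $C/u$ with respect to the norm $\|\cdot\|_{3/10}$. If $h_T=0$, the remainder $\mathcal R(h)=J(b+h)-J(b)-J'(b)h-\frac12J''(b)[h,h]$ satisfies*

$$|\mathcal R(h)|\le Cu^{-3/2}\|h\|_{1/3}^{2+1/90}.$$

*Proof.* Assume $\mathcal S\ne\emptyset$. The function $J$ is smooth, being the integral of a smooth density over an orthant. Integrating over $U_u$ gives $J(b)=\mathbb E\Psi(M(b)-U_u)$, where

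$$\Psi(m)=\int_{-\infty}^{-m}F(x+U_T-U_u)\varphi(x)\,dx.$$

We have $|\Psi'|+|\Psi''|\le C/u$ and $|M(b+h)-M(b)|\le\sup|h|$. This bounds $J'$. By Taylor's formula, the absolute second difference of $J$ in the direction $h$ is at most

$$Cu^{-1}\big(\mathbb E[M(b+h)+M(b-h)-2M(b)]+\sup|h|^2\big).$$

Lemma 1 and polarization then bound $J''$.

Next let $h$ be Lipschitz with $h_T=0$. Replace it on $[0,u]$ by the linear function from $0$ to $h_u$. This does not change $J(b+xh)$, and it makes $\int\dot h^2\le C\|h\|_1^2/u$. By the Cameron–Martin formula,

$$J(b+xh)=\mathbb E\Big[F(U_T)\,1\{U<b\text{ on }\mathcal S\}\exp\Big(-x\int\dot h\,dU-\tfrac{x^2}2\int\dot h^2\Big)\Big].$$

So the third derivative in the direction $h$ is at most $Cu^{-3/2}\|h\|_1^3$, at every $b$. The same bound follows for $|\mathcal R(h)|$.

Now take any $h$ with $h_T=0$, and put $\varrho=\|h\|_{1/3}$. If $\varrho\ge1$, the bound on $J''$ suffices. Otherwise let $\tilde h$ interpolate $h$ linearly on a uniform grid of $[0,T]$ with mesh comparable to $\eta=\varrho^{1/3}$. Then

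$$\|\tilde h\|_1\le C\varrho\eta^{-2/3},\qquad\|h-\tilde h\|_{3/10}\le C\varrho\eta^{1/30}.$$

By the bound on $J''$, the derivative of $\mathcal R$ has norm at most $C\varrho/u$ on the segment from $h$ to $\tilde h$. Hence

$$|\mathcal R(h)|\le Cu^{-3/2}\big(\varrho^2\eta^{1/30}+\varrho^3\eta^{-2}\big)\le Cu^{-3/2}\varrho^{2+1/90}.\qquad\square$$

**Removing the first dates.** Put $\mathcal T^u=\mathcal T\cap[u,T]$. The rule $\theta$ can exercise before time $u$ only if $\|U-b(\theta)\|_{1/3}u^{1/3}\ge1/A$. Hence, for every $p$,

$$\mathbb P(\text{replacing }\mathcal T\text{ by }\mathcal T^u\text{ changes }\tau(\theta))\le C_pu^p.\tag{5}$$

For small $x>0$, the same bound holds for the exercise times $\tau^\pm$ of the boundaries $b(\theta)\pm x$. With dates $\mathcal T^u$, the event $\tau^-\le t<\tau^+$ confines the running maximum of $U-b(\theta)$ to $[-x,x]$. Integrating over $U_u$ bounds its probability by $Cxu^{-1/2}$. Taking $u=x$ gives, for the original dates,

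$$\mathbb E(\tau^+-\tau^-)\le C\sqrt x.\tag{6}$$

Let $\mathcal G$ be generated by $W$ and $(U_t-U_u)_{t\ge u}$. It is independent of $U_u$. For $t\in\mathcal J=[\min\mathcal T^u,T)$, define the $\mathcal G$-measurable variables

$$Y_t=U_t-U_u-b_t(\theta_0),\qquad M_t=\max\{Y_s:s\in\mathcal T^u,\ s\le t\},$$

$$g_t=\min\{s\in\mathcal T^u:Y_s=M_t\},\qquad d_t=\inf\{s\in\mathcal T^u:s>t,\ Y_s\ge M_t\}\wedge T.$$

Let $\Delta_t(\eta)$ be the diameter of $\{s\in\mathcal T^u:s\le t,\ Y_s\ge M_t-4\eta\}$. Let $\mathbb M$ be the product of $\mathbb P$ and Lebesgue measure on $\mathcal J$. If $\mathcal T^u$ is empty, so is $\mathcal J$.

**Lemma 3** *For $0<\eta,\ell\le1$, we have $\mathbb E\Delta_t(\eta)\le C\sqrt\eta$ and $\mathbb M(t-g_t\le\ell)\le C\ell^{1/10}$.*

*Proof.* Condition on $W$, and apply Lemma 1 on $\mathcal T^u\cap[0,t]$ with $h_s=\sqrt\eta\,s$. The second difference is at least $\sqrt\eta\,\Delta_t(\eta)-8\eta$. This gives the first bound.

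For the second, let $E=\{t\in\mathcal J:t-g_t\le\ell\}$ and $v=\ell^{4/5}$. Cut $[0,T]$ into intervals of length at most $v$. By the Cauchy–Schwarz inequality, $|E|^2$ is at most $C/v$ times the area of

$$\{(t,t')\in E^2:0\le t'-t\le v\}.$$

Divide these pairs into three groups.

- Those with $t'-t\le2\ell$ have area at most $C\ell$.
- Those with $M_{t'}-M_t>v^{3/4}$ have expected area at most $Cv^{5/4}$. Indeed, $M$ is nondecreasing, so the integral of $M_{t'}-M_t$ over all the pairs is at most $2v^2\sup|Y|$.
- For the remaining pairs, the maxima of $Y$ over $\mathcal T^u\cap[t-\ell,t]$ and over $\mathcal T^u\cap[t'-\ell,t']$ differ by at most $v^{3/4}$. Their difference is $U_{t'-\ell}-U_t$ plus an independent variable. The probability is thus at most $Cv^{3/4}/\sqrt{t'-t}$, and the expected area is at most $Cv^{5/4}$.

Hence $\mathbb E|E|^2\le C(\ell/v+v^{1/4})\le C\ell^{1/5}$. □

**Proof of Theorem 1.**

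It suffices to treat small $\rho$. In Steps 1 and 2 the dates are $\mathcal T^u$.

*Step 1: the value.* First let $\mathcal T^u$ be finite. We may delete $T$ from it without changing $\tau=\tau(\theta)$. Early exercise occurs only in the money, so

$$Z_\tau=\pm(N_\tau D_\tau-e^{-r\tau})+1\{\tau=T\}\big(\pm(e^{-rT}-N_TD_T)\big)^+.$$

Let $H$ be the finite-variation part of $D$. The processes $N$ and $D$ are independent, so integration by parts and Assumption 1 give

$$\mathbb E[N_\tau D_\tau-e^{-r\tau}]=\mathbb ED_0-1+\mathbb E\int_0^T1\{\tau>t\}\big(N_t\,dH_t+re^{-rt}dt\big).$$

The terminal payoff in the previous display is $e^{-rT}F(U_T)$ for a call and $D_TN_TF(U_T)$ for a put. In each case $F$ depends on $W$ and is as in Lemma 2.

Condition on $W$. By the Cameron–Martin formula, a factor $N$ only adds a linear function to the boundary and translates $F$. Up to a constant, $V(\theta)$ is therefore the mean of a signed mixture of functionals as in Lemma 2, evaluated at translates of $b(\theta)$. The mixture does not depend on $\theta$, and its total mass has bounded moments.

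Apply Lemma 2 with $h=b(\theta_0+k)-b(\theta_0)$, and expand $h$ to second order using Assumption 2. This yields a polynomial $P^u$ of degree at most two, with $P^u(0)=0$ and $|P^u|\le C/u$ on the unit ball, such that

$$|V(\theta_0+k)-V(\theta_0)-P^u(k)|\le Cu^{-3/2}|k|^{2+1/90}.\tag{7}$$

For general $\mathcal T^u$, take finite subsets increasing to a dense subset. The running maxima of $U-b(\theta)$ converge for all but countably many $t$, and the limit has no atom at zero. So the exercise times converge in $L^1$, and the values converge. A subsequential limit of the polynomials gives (7).

*Step 2: the noise.* Let $\tau,\tau'$ be the exercise times for $\theta_0+k$ and $\theta_0+k'$. Let $h,h'$ be the corresponding changes in the boundary. Write $Z_s(x)=z_s(x+U_s-U_u)$ and

$$\Gamma(x;s,s')=\varphi(x)\big(Z_s(x)-Z_{s'}(x)\big)^2.$$

By Assumption 1 there is a $\mathcal G$-measurable $\Xi$, with bounded moments, such that $\|Z(x)\|_a+|\partial_xZ_s(x)|\le\Xi e^{\sigma|x|}$. Hence $\Gamma\le Cu^{-1}\Xi^2|s-s'|^{2a}$. Also, $\Gamma$ is $a$-Hölder in its three arguments, with constant $Cu^{-1}\Xi^2$.

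Let $M_t^h$ be the running maximum of $Y-h$ on $\mathcal T^u$. For $t\in\mathcal J$, we have $\tau\le t$ exactly when $U_u\ge-M^h_t$. So $t$ lies between $\tau$ and $\tau'$ exactly when $U_u$ lies in the interval $\mathcal I_t$ with endpoints $-M_t^h$ and $-M_t^{h'}$. Consequently

$$\mathbb E(Z_\tau-Z_{\tau'})^2=\int\!\!\int_{\mathcal I_t}\frac{\Gamma(x;\tau,\tau')}{|\tau-\tau'|}\,dx\,d\mathbb M,\tag{8}$$

where $\tau,\tau'$ are evaluated at $U_u=x$. We compare this with $\psi^u(k-k')$, where

$$\psi^u(k)=\int|k\cdot\phi_{g_t}|\,\frac{\Gamma(-M_t;g_t,d_t)}{d_t-g_t}\,d\mathbb M.\tag{9}$$

The fraction in (9) is at most $Cu^{-1}\Xi^2(t-g_t)^{-\varepsilon/2}$. By Lemma 3, the integrand has $L^2(\mathbb M)$ norm at most $C|k|/u$.

Put $\eta=\rho^{1-\varepsilon}$, $\ell=\rho^{1/20}$ and $\omega=\rho^{1/4}$. Outside a $\mathcal G$-event of probability at most $C_p\rho^p$, for every $p$,

$$\Xi\le\rho^{-\varepsilon},\qquad\|h\|_{1/3},\|h'\|_{1/3}\le\eta,\qquad\sup|h-k\cdot\phi|,\ \sup|h'-k'\cdot\phi|\le\rho^{3/2}.$$

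By the Cauchy–Schwarz inequality, that event may be discarded from (8) and (9). Replace the denominator in (8) by $|\tau-\tau'|\vee\rho^2$, which changes (8) by at most $C\rho^{4a}$. The integrand is now at most $Cu^{-1}\rho^{-3\varepsilon}$. Moreover $|x+M_t|\le\eta$ for $x\in\mathcal I_t$.

Call $t$ *good* if

$$t-g_t\ge\ell,\qquad\Delta_t(\eta)\le\omega,\qquad\int_{\mathcal J}\Delta_s(\eta)\,ds\le\ell\omega.$$

By Lemma 3 and Markov's inequality, the other points have $\mathbb M$-measure at most $C\rho^{1/200}$. They contribute at most $Cu^{-1}\rho^{1+1/400}$ to (8) and to $\psi^u(k-k')$.

Let $t$ be good and $x\in\mathcal I_t$. At the earlier of the two exercise times, $Y\ge M_t-2\eta$. That time is therefore within $\omega$ of $g_t$. The later time and $d_t$ both lie in $[d^-,d^+]$, where

$$d^\pm=\inf\{s\in\mathcal T^u:s>t,\ Y_s\ge M_t\pm2\eta\}\wedge T.$$

For $s\in(d^-,d^+)$, both $Y_{g_t}$ and $Y_{d^-}$ are at least $M_s-4\eta$. So $\Delta_s(\eta)\ge d^--g_t\ge\ell$ for such $s$, and hence $d^+-d^-\le\omega$. The integrand of (8) thus differs from the fraction in (9) by at most

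$$Cu^{-1}\rho^{-2\varepsilon}\big(\omega^a/\ell+\omega/\ell^2\big)\le Cu^{-1}\rho^{1/20}.$$

The maxima defining $M_t^h$ and $M_t^{h'}$ are attained where $Y\ge M_t-2\eta$, hence within $\omega$ of $g_t$. Thus $|M_t^h-M_t+h_{g_t}|\le\eta\omega^{1/3}$, and likewise for $h'$. It follows that

$$|\mathcal I_t|=|(k-k')\cdot\phi_{g_t}|+O(\eta\omega^{1/3}).$$

Combining these estimates,

$$|\mathbb E(Z_\tau-Z_{\tau'})^2-\psi^u(k-k')|\le Cu^{-1}\rho^{1+1/400}.\tag{10}$$

*Step 3: restoring the first dates.* Take $u=\rho^{\gamma_0}$. By (5), (7) and (10), the bounds (1) and (2) hold for $\mathcal T$, with $P^u$ and $\psi^u$ as the approximating functions.

Compare the approximations for $\rho$ and for $\rho'\in[\rho/2,\rho]$ on the ball of radius $\rho/2$, separating $P^u$ into its odd and even parts. On unit vectors, the linear parts differ by at most $C\rho^{1+\gamma_0}$. The quadratic parts and the seminorms differ by at most $C\rho^{\gamma_0}$. Summing over dyadic radii shows that they converge as $\rho\to0$. The limits $V_\theta$, $-Q$ and $\psi$ satisfy (1), (2) and the stated upper bounds.

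Each $\psi^u$ has the form $\int|k\cdot v|\,\nu(dv)$. Integrate white noise with intensity $\nu(dv)\,dy$ over the set where $y$ lies between $0$ and $k\cdot v$. This gives a Gaussian process whose increments have variance $\psi^u(k-k')$. The limit of these covariances defines $G$, which has a continuous version by Kolmogorov's criterion.

*Step 4: lower bounds.* Assumption 3(i) and (1) give $V_\theta=0$ and $Q(k)\ge|k|^2/A$.

Fix $e$ and $t$ as in Assumption 3(ii), and write $b=b(\theta_0)$. By the moment bounds, there is a $W$-event of probability at least $c$ on which the two inequalities of that assumption hold and the $1/3$-Hölder norms of $b$, $e\cdot\phi$, $D$ and $\log D$ are at most $C$. On this event, $|e\cdot\phi_s|$ and $z_s(b_s)$ are at least $1/(2A)$ throughout a window $|s-t|\le c_1$, with $c_1\le1/(2A)$.

Let $\Upsilon$ be the tent function of height one on this window. Write $U=\xi\Upsilon+U^\perp$, where $\xi=U_t-(U_{t-c_1}+U_{t+c_1})/2$ is independent of $U^\perp$. With probability at least $c$, $U$ stays close to a fixed path that falls quickly to a low level and is constant after time $1/(2A)$. Then so does $U^\perp$. Hence, with probability at least $c$, we also have $-C\le U^\perp_s\le b_s-c$ for all $s$, and $U_T^\perp<\underline b_T$.

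On these events, a rule $\theta$ near $\theta_0$ exercises in the window exactly when

$$\xi\ge\xi^*(\theta)=\min\{(b_s(\theta)-U_s^\perp)/\Upsilon_s:s\in\mathcal T,\ \Upsilon_s>0\}.$$

It then earns at least $1/(4A)$. Otherwise it earns zero. We have $0\le\xi^*\le C$. Since $e\cdot\phi$ keeps one sign on the window, $|\xi^*(\theta_0+xe)-\xi^*(\theta_0)|\ge x/(4A)$ for small $x>0$. Integrating over $\xi$ and applying Fatou's lemma gives

$$\psi(e)=\lim_{x\downarrow0}x^{-1}\mathbb Ef_{xe}^2\ge c.\qquad\square$$

For the remaining proofs, put $L=\delta^{-\varepsilon}$, $\rho=L\delta$ and $\hat k=\hat\theta_B-\theta_0$. We may assume that $B$ is large. Since $L\ge B^{\varepsilon/(3A)}$, a quantity bounded by $C_pL^{-p}$ for every $p$ is smaller than any power of $1/B$. Call such a quantity *negligible*. Let $\mathbb E_B$ denote the average over the optimization paths. For a function $\mu$ on the ball of radius $\rho$, put

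$$X(\mu)=\sup_{|k|\le\rho}\{\mathbb E_Bf_k+\mu(k)\},\qquad\Phi(\mu)=\mathbb E\sup_{|k|\le\rho}\{B^{-1/2}G(k)-Q(k)+\mu(k)\}.$$

**Lemma 4** *Under the hypotheses of Theorem 2, $\mathbb P(|\hat k|>\rho)$ is negligible. For every deterministic 1-Lipschitz $\mu$,*

$$|\mathbb EX(\mu)-\Phi(\mu)|\le C\rho^{2+\gamma_0/2},\qquad\mathbb E|X(\mu)-\Phi(\mu)|\le C\big(\rho^{2+\gamma_0/2}+\sqrt{\rho/B}\big).$$

*Proof.* Take a $B^{-8}$-net $\mathcal N$ of $\Theta-\theta_0$ that contains a $B^{-8}$-net $\mathcal N_\rho$ of the ball. It can be chosen with $\log|\mathcal N|\le CK\log B\le KL$. For $k\in\mathcal N$, let $o_k$ be the supremum of $|f_{k'}-f_k|$ over $|k'-k|\le B^{-8}$. Except with negligible probability, $\sup|\nabla b|\le B^2$, and the boundaries involved then differ by at most $B^{-6}$. By (6), the moment bounds on $\|Z\|_{1/3}$ and Hölder's inequality, $\mathbb Eo_k^2\le CB^{-2}$. By Theorem 1, $\mathbb Ef_k^2\le C|k|$.

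Multiply every payoff by $1\{\sup Z\le L\}$. This changes moments negligibly, and changes the sample with negligible probability. By Bernstein's inequality and a union bound, except with probability $6e^{-L}$, all $k\in\mathcal N$ satisfy

$$|(\mathbb E_B-\mathbb E)f_k|\le C\big(\sqrt{|k|L\delta^3}+L^2\delta^3\big),\qquad\mathbb E_Bo_k\le CL^2\delta^3,\qquad\mathbb E_Bf_k^2\le C(|k|+\rho^3).$$

The second bound extends the first to all $k$. For $|k|>\rho$, the first bound is at most $C(1/L+\delta)|k|^2$. Assumption 3(i) then gives $\mathbb E_Bf_k\le-c\rho^2<-1/B$. Hence $|\hat k|\le\rho$.

By the same bounds and (1), $X(\mu)$ is within $C\rho^{2+\gamma_0}$ in $L^1$ of

$$X'=\max_{k\in\mathcal N_\rho}\{(\mathbb E_B-\mathbb E)f_k-Q(k)+\mu(k)\}.$$

The Efron–Stein inequality gives

$$\operatorname{Var}X'\le2B^{-1}\Big(\mathbb E\max_{\mathcal N_\rho}\mathbb E_Bf_k^2+\max_{\mathcal N_\rho}\mathbb Ef_k^2\Big)\le C\rho/B.$$

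It remains to compare $\mathbb EX'$ with $\Phi(\mu)$.

We apply Lindeberg's method to $\Lambda$, as in Chatterjee (2005a), with $\lambda=\rho^{2/3}\le1/L$. Let $y=(f_k-\mathbb Ef_k)_{k\in\mathcal N_\rho}$. The third derivative of $s\mapsto\Lambda(v+sy)$ is $\lambda^2$ times the third central moment of the coordinates of $y$ under $\pi(v+sy)$. For $0\le s\le1$, Jensen's inequality gives

$$\pi_k(v+sy)\le\pi_k(v)\sum_l\pi_l(v)e^{\lambda(|y_k|+|y_l|)}.$$

If $v$ is independent of $y$, the mean absolute third derivative is therefore at most

$$8\lambda^2\max_{k,l}\mathbb E\big[|y_k|^3e^{\lambda(|y_k|+|y_l|)}\big]\le C\lambda^2L\rho.$$

The same bound holds for a centered Gaussian vector with the covariance of $y$. Replace the $B$ summands of $BX'$ by such vectors, one at a time. The first two Taylor terms cancel in expectation, so $\mathbb EX'$ changes by at most

$$2L\delta^3/\lambda+C\lambda^2L\rho\le CL\rho^{7/3}.$$

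Next we use Theorem 1.2 of Chatterjee (2005b). If two Gaussian vectors in $\mathbb R^m$ have equal means, and their increment variances differ by at most $\eta$, then their expected maxima differ by at most $\sqrt{\eta\log m}$. By (1) and (2), we may pass to $B^{-1/2}G$ with $\eta=C\rho^{1+\gamma_0}/B$. The cost is at most $C\rho^{2+\gamma_0/2}$. Finally, by Dudley's inequality, replacing $\mathcal N_\rho$ by the ball costs at most $CB^{-3}$. □

**Proof of Theorem 2.**

The processes $G(v\,\cdot)$ and $\sqrt v\,G$ have the same law. For $|x|\le1/2$, rescaling $k$ therefore gives

$$\mathbb E\sup_{k\in\mathbb R^K}\{B^{-1/2}G(k)-(1-x)Q(k)\}=3\beta(1-x)^{-1/3}.\tag{11}$$

By Dudley's inequality and Gaussian concentration, $\sup_{|k|\le2}G(k)$ has $L^p$ norm at most $C_p\sqrt K$. On the shell $v\le|k|\le2v$, the supremum in (11) thus has expected positive part at most $C_pv^2(\delta/v)^{3p/2}$. Summing over dyadic shells from $v=\delta$, and adding the inner ball, gives $\beta\le C\delta^2$. Summing from $v=\rho$ shows that $\Phi(xQ)$ differs negligibly from (11).

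The unit ball contains $2^K$ points at mutual distance at least $1/2$. Since $\psi(k)\ge c|k|$, Sudakov's inequality gives $\mathbb E\sup_{|k|\le1}G(k)\ge c\sqrt K$. Hence

$$3\beta\ge\sup_{v>0}\big(c\sqrt{v\delta^3}-Cv^2\big)\ge c'\delta^2.$$

Except with negligible probability, $\hat V_B-V_B(\theta_0)$ is within $1/B$ of $X(0)$. Lemma 4 and (11) then give the estimates for $\hat V_B$, with the errors stated in that lemma.

On the event $|\hat k|\le\rho$ we have $X(\pm xQ)\ge X(0)-1/B\pm xQ(\hat k)$. So, for $0<x\le1/2$,

$$\frac{X(0)-X(-xQ)-1/B}{x}\le Q(\hat k)\le\frac{X(xQ)-X(0)+1/B}{x}.\tag{12}$$

The right side of (11) equals $3\beta+\beta x+O(\beta x^2)$. Take $x=\rho^{\gamma_0/4}$ and apply Lemma 4 to both sides of (12). This gives

$$|\mathbb EQ(\hat k)-\beta|\le C\rho^{2+\gamma_0/4},\qquad\mathbb E|Q(\hat k)-\beta|\le C\big(\rho^{2+\gamma_0/4}+\rho^{1/4}B^{-1/2}\big).$$

Condition on the optimization paths, with $|\hat k|\le\rho$. By Theorem 1, $\hat v_B-V_B'(\theta_0)$ has mean $-Q(\hat k)+O(\rho^{2+\gamma_0})$ and variance at most $C\rho/B$. The exceptional event contributes negligibly, by the moment bounds. Since $(1-\varepsilon)(2+\gamma_0/4)>2+10^{-4}$, both (3) and (4) hold with $\gamma=10^{-4}$. □

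**Proof of Theorem 3.**

The shell estimate above shows that $G-Q/2$ is almost surely bounded above, so $G-Q\to-\infty$ at infinity. A continuous Gaussian process on $\mathbb R^K$ whose increments all have positive variance almost surely attains its supremum at no more than one point (Kim and Pollard (1990), Lemma 2.6). Hence $\chi$ exists and is unique. It is not almost surely zero, because $\beta>0$.

Let $w$ be a bounded Lipschitz function or a quadratic form. For small $|x|$ put

$$\Phi_\infty(x)=\mathbb E\sup_k\{G(k)-Q(k)+xw(k)\}<\infty.$$

The supremum is convex in $x$. By uniqueness of $\chi$, its derivative at zero is $w(\chi)$. Monotone convergence of the difference quotients gives $\Phi_\infty'(0)=\mathbb Ew(\chi)$.

Apply Lemma 4 with $\mu(k)=xB^{-2/3}w(B^{1/3}k)$. Since $B^{1/3}\rho\to\infty$ and $B^{2/3}\rho^{2+\gamma_0/2}\to0$, we obtain $B^{2/3}\mathbb EX(\mu)\to\Phi_\infty(x)$. The argument for (12) then places every limit point of $\mathbb Ew(B^{1/3}\hat k)$ between

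$$\frac{\Phi_\infty(0)-\Phi_\infty(-x)}x\quad\text{and}\quad\frac{\Phi_\infty(x)-\Phi_\infty(0)}x.$$

Letting $x\downarrow0$ gives $\mathbb Ew(B^{1/3}\hat k)\to\mathbb Ew(\chi)$. □

**Proof of Corollary 1.**

Apply (1) from the valuation state and Lemma 4 from the optimization state. The low bias is then $\mathbb EQ(\hat k)+o(B^{-2/3})$, and Theorem 3 gives its limit. If $K=1$, Brownian scaling shows that $\bar\chi$ has the law of $(\bar v/\bar q^2)^{1/3}$ times the maximizer of standard two-sided Brownian motion minus $k^2$. That maximizer has Chernoff's distribution. □
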